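\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}\newcommand{\bj}{\mathbf j}\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
\newcommand{\bE}{\mathbf E}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bO}{\mathbf O}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
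\newcommand{\bY}{\mathbf Y}\newcommand{\bS}{\bm\Sigma}\newcommand{\bT}{\bm\Theta}
\newcommand{\bG}{\bm\Gamma}\newcommand{\bmu}{\bm\mu}
\newcommand{\cK}{\mathcal K}\newcommand{\cR}{\mathcal R}

\begin{document}

\begin{center}
{\large\bf Selection Probabilities and the Limits of Calibration\\
for the KOO Approach in Large-dimensional Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.4cm}

\begin{center}
\begin{minipage}{0.86\textwidth}\footnotesize
The knock-one-out (KOO) approach of Bai, Choi, Fujikoshi and Hu selects predictors by comparing $k$ statistics with a bootstrap threshold. We determine when this threshold is valid. There are $n$ observations, $p$ responses and $k$ predictors, with $p/n\to c>0$ and $k/n\to\alpha<1-c$. The covariance matrix is unknown, and the errors are generated by i.i.d.\ variables $e$ with a finite fourth moment. If $\P(|e|>x)=o(x^{-8}\log^2x)$, then all $k$ statistics, true and spurious, admit a joint Gaussian approximation in the range relevant to selection, uniformly over designs, coefficients and covariance matrices. With a new kurtosis estimator, this proves that the bootstrap controls false selections and gives its probability of finding the true model. For $\alpha>0$, the tail condition is also necessary for validity at all levels and designs, even if the kurtosis is known. We then find what any rule can achieve when $\alpha>0$. Suppose that its limiting probability of a false selection is at most $\nu$ for all designs and all laws with four moments. Against signals of strength $d_n\to0$ with $d_n\ge n^{-1/2}\log^2n$, the best probability of exact selection that it can guarantee over all designs and all laws satisfying the tail condition is exactly $\min\{1,\nu/\nu_*\}$, where $\nu_*=\alpha(1-\alpha)^{(1-\alpha)/\alpha}$.
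\end{minipage}
\end{center}
\vspace{0.4cm}

\section{Introduction}
Consider the multivariate linear regression
\begin{equation}\label{model}
\bY=\bX\bT+\bE\bS^{1/2}.
\end{equation}
Here $\bY$ is $n\times p$, the design $\bX=(\bx_1,\dots,\bx_k)$ is $n\times k$, the coefficients are $\bT=(\bm\theta_1,\dots,\bm\theta_k)'$, and $\bE=(\be_1,\dots,\be_p)=(e_{il})$ has i.i.d.\ standardized entries. The covariance matrix $\bS$ is unknown. A variable $j$ is \emph{true} if $\bm\theta_j\ne\mathbf 0$ and \emph{spurious} otherwise. The aim is to find the set $\bj_*$ of true variables when $p$ and $k$ may both be proportional to $n$.

A search over all $2^k$ submodels is then out of reach. The KOO approach compares the full model only with the $k$ models that omit one predictor. It goes back to Nishii, Bai and Krishnaiah \cite{NBK}, and its consistency for many normal responses was studied by Oda and Yanagihara \cite{OY}, among others. Bai, Choi, Fujikoshi and Hu \cite{BCFH} treated errors with four moments. They found the almost sure limits of the KOO statistics and a central limit theorem (CLT) for any fixed number of spurious ones. The limits yield a consistent rule, but its threshold involves the unknown signal strength, which must stay away from zero. Sakurai, Yamada and Fujikoshi \cite{SYF} later proposed a threshold free of unknown quantities.

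For practical use, \cite{BCFH} recommends a bootstrap. One simulates errors with the estimated kurtosis and takes an upper quantile of the largest simulated statistic. The justification offered is that the CLT involves the error law only through its kurtosis. However, the rule depends on all $k$ statistics at once and on their extreme tails, and their correlations are set by an arbitrary design. A CLT in fixed dimension does not address this. Three questions remain. How likely is the rule to select the true model? For which error laws does it have its nominal level? Where it fails, can another rule do better?

Several related results are known. For a single statistic of Hotelling type, see Pan and Zhou \cite{PZ} and Li, Pan and Zhou \cite{LPZ}. Chernozhukov, Chetverikov and Kato \cite{CCK13,CCK17} developed Gaussian approximation for maxima of sums of independent vectors, and Belloni and Oliveira \cite{BO} extended it to martingales. The KOO statistics are nonlinear, since they share the inverse of a large sample covariance matrix. If $\bS$ is known and the design is diagonal, their analogues are independent random walks. The competition between the Gaussian and the single-jump behavior of the maximum of such walks is described by Mikosch and Yslas \cite{MY}.

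This paper answers the three questions.
\begin{enumerate}
\item Under the condition $\P(|e_{11}|>x)=o(x^{-8}\log^2x)$, the whole vector of KOO statistics behaves, for the purpose of thresholding, like an explicit Gaussian vector (Theorem \ref{main}). The design need only have full rank, and $\bT$ and $\bS$ are arbitrary. This gives the level and the selection probability of the bootstrap rule (Theorem \ref{boot}).
\item If $k/n\to\alpha>0$, this tail condition is necessary for the bootstrap to be valid at all levels and designs (Theorem \ref{fail}). For example, with $t_7$ errors and a diagonal design, it selects a spurious variable with probability tending to one.
\item Under four moments, every selection rule faces a trade-off between false selections and sensitivity to weak signals. We compute it exactly (Theorem \ref{trade}). It is governed by the critical level $\alpha(1-\alpha)^{(1-\alpha)/\alpha}$.
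\end{enumerate}

Section \ref{s2} states the limit theorems, and Section \ref{s3} treats selection rules. The proofs are in Section \ref{s4}. General probabilistic tools are collected in the Appendix.

\section{KOO statistics}\label{s2}
\subsection{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\bu_i$ for the $i$th coordinate vector of $\mathbb R^n$. A \emph{rectangle} is a product of intervals. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. The following conditions are in force throughout.
\begin{itemize}
\item[(C1)] $c_n=p/n\to c>0$ and $k/n\to\alpha\ge0$, with $\alpha+c<1$.
\item[(C2)] $\bX$ is nonrandom of rank $k$, and $\bS$ is positive definite. Otherwise $\bX,\bT,\bS$ depend on $n$ arbitrarily.
\item[(C3)] The $e_{il}$ are independent copies of a variable $e$, whose law does not depend on $n$, with $\E e=0$, $\E e^2=1$ and $\tau=\E e^4-3<\infty$.
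\end{itemize}

Let $\bQ=\bI-\bX(\bX'\bX)^{-1}\bX'$, and let $\bQ_j$ be the same projection with $\bx_j$ deleted from $\bX$. Put $\ba_j=\bQ_j\bx_j/\|\bQ_j\bx_j\|$, so that $\bQ\ba_j=\mathbf 0$. The KOO statistic and the signal strength of variable $j$ are
\[
\cK_j=\ba_j'\bY(\bY'\bQ\bY)^{-1}\bY'\ba_j,\qquad
\delta_j=p^{-1}\,\bx_j'\bQ_j\bx_j\,\bm\theta_j'\bS^{-1}\bm\theta_j .
\]
A statistic of this form is set to $+\infty$ when the matrix to be inverted is singular. We use the increasing transformation
\[
T_j=g(\cK_j),\qquad g(x)=\frac m{\sqrt p}\log\frac{1+x}{\gamma},\qquad m=n-k,\qquad \gamma=\frac m{m-p}.
\]

We also attach a statistic to each observation $i$ with $Q_{ii}>0$. With $\bq_i=\bQ\bu_i/\sqrt{Q_{ii}}$, let
\[
D_i=g\big(\bq_i'\bY\{\bY'(\bQ-\bq_i\bq_i')\bY\}^{-1}\bY'\bq_i\big).
\]
This is the transformed KOO statistic of the dummy predictor $\bu_i$ appended to $\bX$, a version of Wilks' outlier statistic \cite{Wi}. It does not depend on $\bT$ or $\bS$.

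Finally, let $\bW$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered normal variables. Their variance is $\gamma$ off the diagonal and $2\gamma+\tau$ on it. Put $Z_j=\ba_j'\bW\ba_j$. Then
\begin{equation}\label{cov}
\Cov(Z_i,Z_j)=2\gamma(\ba_i'\ba_j)^2+\tau\sum_{s=1}^na_{is}^2a_{js}^2 .
\end{equation}
Since $\tau\ge-2$, all the variances $\Var W_{ii}$ and $\Var Z_j$ are at least $2\gamma-2\ge\kappa$.

\subsection{Asymptotic properties of the KOO statistics}
We consider two alternative conditions. The first places no restriction on the design.
\begin{itemize}
\item[(T)] $x^8\,\P(|e|>x)/\log^2x\to0$ as $x\to\infty$.
\item[(D)] For some $\beta\in(0,1/4]$ and $r>8/(1+4\beta)$, we have $\max_j\|\ba_j\|_\infty\le n^{-\beta}$ and $\E|e|^r<\infty$.
\end{itemize}

\begin{thm}\label{main}
Under {\rm(C1)--(C3)} and either {\rm(T)} or {\rm(D)},
\[
\sup_{\cR}\Big|\P\big\{(T_j)_{j\le k}\in\cR\big\}-\P\big\{(Z_j+\sqrt p\,\delta_j)_{j\le k}\in\cR\big\}\Big|\to0,
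\]
where $\cR$ ranges over the rectangles in $\mathbb R^k$ whose finite endpoints are at most $\log n$.
\end{thm}

The critical values of interest are $O(\sqrt{\log n})$, so the restriction on the endpoints is harmless. To use the theorem we need an estimate of $\tau$. The one in the arXiv version of \cite{BCFH} is built from $\bY'\bQ\bY-m\bI$, and its analysis presumes $\bS=\bI$. We use an affine invariant estimator, in the spirit of Mardia's kurtosis \cite{Ma}. With $I_0=\{i:Q_{ii}\ge m/(2n)\}$, let
\begin{equation}\label{tauhat}
\hat\tau=\max\bigg\{-2,\ \frac{\sum_{i\in I_0}\{\min(D_i^2,\log^2n)-2\gamma\}}{\sum_{i\in I_0}\sum_{s=1}^nq_{is}^4}\bigg\}.
\end{equation}

\begin{thm}\label{tau}
Under {\rm(C1)--(C3)} and {\rm(T)}, $\hat\tau-\tau=O_p(n^{-\kappa})$ for some $\kappa>0$.
\end{thm}

The same method determines when the largest leverage of a random matrix has the classical extreme value limit.

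\begin{thm}\label{lev}
Assume {\rm(C3)} and $c_n\to c\in(0,1)$. Let $\ell_{\max}$ be the largest diagonal entry of $\bE(\bE'\bE)^{-1}\bE'$, and put $\sigma_n^2=c_n(1-c_n)\{2+\tau(1-c_n)\}$. Then
\[
\sqrt{2n\log n}\,(\ell_{\max}-c_n)/\sigma_n-2\log n+\tfrac12\log(4\pi\log n)
\]
converges in distribution to the Gumbel law $\exp(-e^{-x})$ if and only if {\rm(T)} holds.
\end{thm}

\subsection{Some remarks on the theorems}
\begin{remark}
The sequences in (C2) are arbitrary, so the convergence in Theorem \ref{main} is uniform in the parameters allowed. The covariance matrix \eqref{cov} may be singular. For a fixed number of spurious variables, it agrees after rescaling with the one found in \cite{BCFH}.
\end{remark}

\begin{remark}
An error entry of size $x$ in row $i$ raises $T_j$ by about $a_{ji}^2x^2/\sqrt p$. Condition (T) says that none of the $np$ entries produces a shift of order $\sqrt{\log n}$. It still allows shifts of order one, which are large on the scale $(\log n)^{-1/2}$ at which the maximum can fluctuate. They do no harm because they occur in few rows, chosen at random. Such a perturbation of the diagonal of $\bW$ cannot be detected, whatever the design.
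\end{remark}

\begin{remark}
If $\bX$ is drawn with i.i.d.\ standard normal entries, each $\ba_j$ is uniform on the sphere. The design part of (D) then holds with $\beta=1/4$ with probability tending to one, so any moment beyond the fourth suffices.
\end{remark}

\section{Selection criteria based on the KOO statistics}\label{s3}
\subsection{The bootstrap threshold}
For $t\ge-2$, let $F_t$ be a law with mean $0$, variance $1$ and excess kurtosis $t$. We require its ninth absolute moment to be bounded on bounded sets of $t$. Standardized Bernoulli, normal and chi-square laws, as suggested in \cite{BCFH}, provide such a family. For a level $\nu\in(0,1)$, the procedure of that paper is as follows.
\begin{enumerate}
\item Draw an $n\times p$ matrix $\tilde\bE$ with i.i.d.\ entries from $F_{\hat\tau}$, and compute $\max_jg\{\ba_j'\tilde\bE(\tilde\bE'\bQ\tilde\bE)^{-1}\tilde\bE'\ba_j\}$.
\item Repeat this $N$ times, and let $\hat t_\nu$ be the empirical $(1-\nu)$-quantile.
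\item Select $\hat\bj_\nu=\{j:T_j>\hat t_\nu\}$.
\end{enumerate}
We assume that $N/\log n\to\infty$. Let $t_\nu$ be the $(1-\nu)$-quantile of $\max_{j\le k}Z_j$.

\begin{thm}\label{boot}
Assume {\rm(C1)--(C3)}. Suppose that {\rm(T)} holds and $\hat\tau$ is given by \eqref{tauhat} or equals $\tau$, or that {\rm(D)} holds and $\hat\tau$ is replaced by $0$. Then
\begin{align*}
\P(\hat\bj_\nu\not\subset\bj_*)&=\P\Big(\max_{j\notin\bj_*}Z_j>t_\nu\Big)+o(1)\le\nu+o(1),\\
\P(\hat\bj_\nu=\bj_*)&=\P\Big(\max_{j\notin\bj_*}Z_j\le t_\nu<\min_{j\in\bj_*}(Z_j+\sqrt p\,\delta_j)\Big)+o(1).
\end{align*}
In particular, $\liminf\P(\hat\bj_\nu=\bj_*)\ge1-\nu$ if $\min_{j\in\bj_*}\delta_j\sqrt{n/\log n}\to\infty$.
\end{thm}

For the diagonal design $\bX=(\bI_k,\bO)'$, the $Z_j$ are i.i.d. With strong signals and $|\bj_*|=o(k)$, the selection probability then tends to $1-\nu$. This accounts for the frequencies near $95\%$ reported for that design in \cite{BCFH}. The next theorem shows that neither (T) nor the exponent in (D) can be improved.

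\begin{thm}\label{fail}
Assume {\rm(C1)--(C3)} with $\alpha>0$, and let $\bT=\bO$. Let the bootstrap use the true $\tau$, or any $\hat\tau$ that converges in probability to a constant.
\begin{enumerate}
\item[(a)] Let $\bX=(\bI_k,\bO)'$. If {\rm(T)} fails, there is $\nu_0>0$ such that $\limsup\P(\hat\bj_\nu\ne\emptyset)\ge\nu_0$ for every $\nu\in(0,1)$. If $x^8\P(|e|>x)/\log^2x\to\infty$, then $\P(\hat\bj_\nu\ne\emptyset)\to1$.
\item[(b)] Let $0<\beta<1/4$ and $\P(|e|>x)\asymp x^{-r}$ with $4<r<8/(1+4\beta)$. There are designs with orthonormal columns and $\max_j\|\ba_j\|_\infty\le n^{-\beta}$ for which $\P(\hat\bj_\nu\ne\emptyset)\to1$.
\end{enumerate}
\end{thm}

\subsection{The best possible rule under four moments}
One might hope to learn the error tails from the residuals and raise the threshold when they are heavy. We now determine how far this can go. A \emph{rule} $\hat\bj$ is any sequence of possibly randomized functions of $(\bX,\bY)$. Fix the sequences $p$ and $k$ and a signal level $d_n>0$, and define
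\begin{align*}
\operatorname{size}(\hat\bj)&=\sup_{\text{laws with (C3)}}\ \limsup_{n\to\infty}\ \sup_{\bX,\bT,\bS}\ \P(\hat\bj\not\subset\bj_*),\\
\operatorname{power}(\hat\bj)&=\inf_{\text{laws with (C3), (T)}}\ \liminf_{n\to\infty}\ \inf_{\substack{\bX,\bT,\bS:\\ \delta_j\ge d_n\ \forall j\in\bj_*}}\P(\hat\bj=\bj_*).
\end{align*}
In both definitions the error law is held fixed as $n\to\infty$. Thus the rule must be safe under every law with four moments, but it need be sensitive only when the tails are light. Put
\[
\nu_*(\alpha)=\max_{0\le z\le1}(z^{1-\alpha}-z)=\alpha(1-\alpha)^{(1-\alpha)/\alpha}.
\]

\begin{thm}\label{trade}
Assume {\rm(C1)} with $\alpha>0$, and let $d_n\to0$ with $d_n\ge n^{-1/2}\log^2n$. For every $\nu\in[0,1]$,
\[
\max\big\{\operatorname{power}(\hat\bj):\ \operatorname{size}(\hat\bj)\le\nu\big\}=\min\{1,\nu/\nu_*(\alpha)\}.
\]
The upper bound on the power holds for every sequence $d_n\to0$.
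\end{thm}

For any fixed $\vartheta>0$, size $\nu_*(\alpha)$ and power one are attained by
\begin{equation}\label{safe}
\hat\bj^{\,S}=\begin{cases}\{j:T_j>(\log n)^{1.9}\}&\text{if }\max_iD_i\le(\log n)^{0.6},\\
\{j:\cK_j>\gamma-1+\vartheta\}&\text{otherwise.}\end{cases}
\end{equation}
The second line is the conservative rule of \cite{BCFH}. The powers of $\log n$ are chosen for the proof and are not tuned for finite samples.

\begin{remark}
We have $\nu_*(0.2)\approx0.082$ and $\nu_*(0.4)\approx0.186$. At the $5\%$ level the best powers are therefore about $0.61$ and $0.27$, however slowly $d_n$ tends to zero. The case $\nu=0$ shows that, under four moments and over all designs, no rule can dispense with the assumption in \cite{BCFH} that the signals stay away from zero.
\end{remark}

\begin{remark}
The obstruction comes from observations whose leverage $1-Q_{ii}$ is close to one, because their errors leave almost no trace in the residuals. Along designs with $\min_iQ_{ii}\ge\kappa$, and also when $\alpha=0$, the proof shows that $\P(\hat\bj^{\,S}\not\subset\bj_*)\to0$ under (C3).
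\end{remark}

\section{Proofs of the theorems}\label{s4}
\subsection{A recursion over the responses}
Let $\ba\in\mathbb R^n$ be a unit vector and let $\bmu\in\mathbb R^p$. The pair $(\ba,\bmu)$ has \emph{type I} if $\bQ\ba=\mathbf 0$. It has \emph{type II} if $\bQ\ba=\ba$ and $\bmu=\mathbf 0$. For either type, put $\bQ_{\ba}=\bQ-\bQ\ba\ba'\bQ$ and
\[
\cK(\ba,\bmu)=(\bE'\ba+\bmu)'(\bE'\bQ_{\ba}\bE)^{-1}(\bE'\ba+\bmu),\qquad T(\ba,\bmu)=g\{\cK(\ba,\bmu)\}.
\]
Then $D_i=T(\bq_i,\mathbf 0)$ and $T_j=T(\ba_j,\bmu_j)$, where $\bmu_j=\|\bQ_j\bx_j\|\bS^{-1/2}\bm\theta_j$ and $\|\bmu_j\|^2=p\delta_j$. These statistics do not change if the columns of $\bE$ and the coordinates of $\bmu$ are permuted together.

We add the responses one at a time, as in Girko's method of perpendiculars for random determinants (see \cite{BPZ}). Let $\bR_l$ project onto the part of the range of $\bQ_{\ba}$ that is orthogonal to $\be_1,\dots,\be_{l-1}$. Define
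\begin{equation}\label{rec}
\bb_1=\ba,\qquad \bb_{l+1}=\bb_l-\frac{\bb_l'\be_l+\mu_l}{\be_l'\bR_l\be_l}\,\bR_l\be_l .
\end{equation}
If a denominator vanishes, then $T=+\infty$, and we stop the recursion and all martingales built from it. Until then, $\bR_l$ has rank $m_l=\operatorname{rank}\bQ_{\ba}-l+1\asymp n$. Write $\E_{l-1}$ for conditional expectation given the first $l-1$ columns, and set
\[
\bv_l=\frac{\bb_l}{\|\bb_l\|},\quad y_l=\bv_l'\be_l,\quad \eta_l=\frac{\mu_l}{\|\bb_l\|},\quad
\xi_l=\frac{\be_l'\bR_l\be_l}{m_l}-1,\quad w_l=\frac m{\sqrt p\,m_l}\asymp n^{-1/2}.
\]

\begin{lemma}\label{alg}
We have $\bR_l\bb_l=\mathbf 0$, $\|\bb_l\|^2=1+\|\bb_l-\ba\|^2$ and $\|\bb_{p+1}\|^2=1+\cK(\ba,\bmu)$. Moreover,
\begin{equation}\label{sum}
\zeta_l:=m_l\log\frac{\|\bb_{l+1}\|^2}{\|\bb_l\|^2}=m_l\log\Big\{1+\frac{(y_l+\eta_l)^2}{m_l(1+\xi_l)}\Big\},\qquad
T(\ba,\bmu)=\sum_{l=1}^pw_l(\zeta_l-1)+O(n^{-1/2}).
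\end{equation}
For each type there is a linear map $L_l$, the same for all pairs of that type, such that $L_l(\ba,\bmu)=\|\bb_l\|^{\pm1}\bv_l$. The sign is $+$ for type I and $-$ for type II.
\end{lemma}

\begin{proof}
Let $\bV$ consist of the first $l-1$ columns of $\bE+\ba\bmu'$. By induction, $\bb_l-\ba$ lies in the column space of $\bQ_{\ba}\bV$, so that $\bb_l'\ba=1$, and $\bV'\bb_l=\mathbf 0$. Hence
\[
\bb_l=\ba-\bQ_{\ba}\bV(\bV'\bQ_{\ba}\bV)^{-1}\bV'\ba .
\]
This gives the first three identities. Pythagoras' theorem in \eqref{rec}, together with $\sum_l1/m_l=\log\gamma+O(1/n)$, gives \eqref{sum}.

For type I, $\bR_l$ does not depend on the pair, so $\bb_l$ is linear in $(\ba,\bmu)$. For type II, let $\bar\bR_l$ be defined like $\bR_l$ with $\bQ$ in place of $\bQ_{\ba}$. Then $\bar\bR_l\bb_l=\bb_l$, and $\bb_l$ lies in the span of $\ba,\bQ\be_1,\dots,\bQ\be_{l-1}$. Thus $\bb_l=\bar\bR_l\ba/\|\bar\bR_l\ba\|^2$, and we take $L_l=\bar\bR_l$.
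\end{proof}

\begin{lemma}\label{col}
Let $\be\in\mathbb R^n$ have i.i.d.\ entries with $\E e_1^4\le C$ and $n(\E e_1)^2+|\E e_1^2-1|\le\varrho\le Cn^{-1/2}$. Let $\bR$ be a projection of rank at least $\kappa n$, and let $\|\bv\|,\|\tilde\bv\|\le1$. Put $y=\bv'\be$, $\tilde y=\tilde\bv'\be$ and $\xi=\be'\bR\be/\operatorname{tr}\bR-1$. Then
\begin{gather*}
\E y^4\le C,\qquad \E\xi^2\le C/n,\qquad \E y\tilde y=\bv'\tilde\bv+O(\varrho),\qquad \E y^2\xi=O(\varrho+1/n),\\
\Cov(y^2,\tilde y^2)=2(\bv'\tilde\bv)^2+(\E e_1^4-3)\sum_iv_i^2\tilde v_i^2+O(\sqrt\varrho).
\end{gather*}
\end{lemma}

\begin{proof}
The formula for $\E y\tilde y$ is direct. For standardized entries, the others follow from the identity $\Cov(\be'\mathbf A\be,\be'\mathbf B\be)=2\operatorname{tr}\mathbf{AB}+(\E e_1^4-3)\sum_iA_{ii}B_{ii}$ for symmetric matrices. Standardizing changes $y$ by $O(\sqrt\varrho)$ in $L^4$, $\xi$ by $O(\varrho+1/n)$ in $L^2$, and $\E e_1^4$ by $O(\sqrt\varrho)$. The Cauchy--Schwarz inequality completes the proof.
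\end{proof}

\subsection{Bounds that need only four moments}
\begin{lemma}\label{four}
Under {\rm(C1)--(C3)}, each of the following statements holds with probability tending to one. The constants do not depend on $M$ or $\omega$.
\begin{enumerate}
\item[(a)] Let $I\subset\{1,\dots,n\}$. For $i\in I$, let $(\ba^{(i)},\mathbf 0)$ be a nonrandom pair of either type with $|a^{(i)}_i|\ge\omega$, and let $\omega M\ge n^{1/4}$. If $|e_{il}|>M$ for some $i\in I$ and $l\le p$, then
\[
\max_{i\in I}T(\ba^{(i)},\mathbf 0)\ge\kappa\,\omega^2M^2/\sqrt n-C\sqrt{\log n}.
\]
\item[(b)] Every $j$ with $\delta_j\ge\sqrt{(\log n)/n}$ satisfies $T_j\ge\kappa\sqrt n\min(\delta_j,1)-C\sqrt{\log n}$.
\item[(c)] Let $n^{1/4}\le M\le n^{1/3}$. If $\|\bE\|_\infty\le M$, then $\max_{j\notin\bj_*}T_j\le CM^2(\log n)/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The extreme eigenvalues of $\bE'\bE/n$ tend to $(1\pm\sqrt c)^2$ \cite{BY}. Hence $\Omega=\{\|\bE\|^2\le5n\}$ has probability tending to one. Consider a pair with $\|\bmu\|^2\le An$, where $A$ is a constant. Since $\log(1+x)\ge x/(1+x)$,
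\begin{equation}\label{minor}
\zeta_l\ge\rho_ly_l^2+2\rho_ly_l\eta_l+\rho_l\eta_l^2,\qquad \rho_l=\{1+|\xi_l|+2(y_l^2+\eta_l^2)/m_l\}^{-1}.
\end{equation}
We have $0\le1-\rho_l\le|\xi_l|+2(y_l^2+\eta_l^2)/m_l$ and $|\eta_l|\le|\mu_l|$. Lemma \ref{col} therefore gives
\begin{equation}\label{means}
|\E_{l-1}\rho_ly_l^2-1|+|\E_{l-1}\rho_ly_l|\le C(n^{-1/2}+\mu_l^2/n).
\end{equation}
A nonnegative variable $S$ satisfies $\E e^{-\lambda(S-\E S)}\le e^{\lambda^2\E S^2/2}$ for $\lambda>0$. Applying this conditionally to $w_l\rho_ly_l^2$, we obtain
\begin{equation}\label{low}
\P\Big\{\sum_lw_l(\rho_ly_l^2-1)<-C\sqrt{\log n}\Big\}\le n^{-3}.
\end{equation}
The same holds if the first term of the sum is omitted.

(a) For each $(i,l)$, run the recursion for $\ba^{(i)}$ with column $l$ placed first. Then $w_1\zeta_1\ge(m/\sqrt p)(\be_l'\ba^{(i)})^2/\|\be_l\|^2$. By \eqref{low} and a union bound, with probability tending to one,
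\[
T(\ba^{(i)},\mathbf 0)\ge\kappa(\be_l'\ba^{(i)})^2/\sqrt n-C\sqrt{\log n}\quad\text{for all } i\in I,\ l\le p.
\]
Order the positions in the rows of $I$, and condition on the first position $(i,l)$ with $|e_{il}|>M$. The other entries remain independent. Each has the law of $e$, possibly conditioned on $|e|\le M$, and so has mean $O(M^{-3})$. Thus $\sum_{s\ne i}a^{(i)}_se_{sl}$ has a bounded conditional second moment. It follows that $|\be_l'\ba^{(i)}|\ge\omega M/2$ with conditional probability $1-O(n^{-1/2})$.

(b) If $1+\cK_j>2\gamma$, then $T_j\ge\kappa\sqrt n$. On $\Omega$ we have $\cK_j\ge\|\bE'\ba_j+\bmu_j\|^2/(5n)$. For a large constant $A$, this settles all $j$ with $\|\bmu_j\|^2>An$.

For the remaining $j$, write $\bmu=\bmu_j$. On $\Omega\cap\{1+\cK_j\le2\gamma\}$ we have $\rho_l\ge\kappa$ and $\eta_l^2\ge\mu_l^2/(2\gamma)$. Hence $\sum_lw_l\rho_l\eta_l^2\ge\kappa_1\|\bmu\|^2/\sqrt n$ for a constant $\kappa_1>0$. By \eqref{means} and Burkholder's inequality, $\sum_lw_l\rho_ly_l\eta_l$ has $L^4$ norm at most $C\|\bmu\|/\sqrt n$. Its modulus therefore exceeds $\kappa_1\|\bmu\|^2/(4\sqrt n)$ with probability at most $C\|\bmu\|^{-4}\le C/(n\log n)$. Combine this with \eqref{minor}, \eqref{low} and a union bound over $j$.

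(c) Replace each $e_{il}$ by $e_{il}\one\{|e_{il}|\le M\}$. This changes nothing on the event in question, and Lemma \ref{col} applies with $\varrho=Cn^{-1/2}$. Let $G_l=\{|y_l|\le A'M,\ |\xi_l|\le1/2\}$ with $A'$ a large constant. By the second bound of Lemma \ref{freed} and by Lemma \ref{tal}, $G_l$ fails with conditional probability at most $n^{-4}$. Furthermore,
\[
0\le\zeta_l\one_{G_l}\le y_l^2(1+2|\xi_l|)\one_{G_l}\le CM^2 .
\]
So $\zeta_l\one_{G_l}$ has conditional mean at most $1+Cn^{-1/2}$ and bounded conditional variance. The claim follows from \eqref{sum}, the first bound of Lemma \ref{freed} and a union bound.
\end{proof}

\subsection{Gaussian approximation}
Under (T), put $\beta=0$, $\epsilon=10^{-3}$ and $\psi(x)=\sup_{z\ge x}z^8\P(|e|>z)/\log^2z$ for $x\ge2$. Under (D), decrease $\beta$ slightly so that $\beta<1/4$, and choose $\epsilon\in(0,10^{-3}]$ with $2/r<1/4+\beta-\epsilon$. In both cases let
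\[
B=n^{1/4+\beta-\epsilon},\qquad \bH=\operatorname{diag}(H_1,\dots,H_n),\qquad H_i=p^{-1/2}\sum_{l=1}^pe_{il}^2\one\{|e_{il}|>B\}.
\]
We take $\bW$ independent of $\bE$. An event is \emph{overwhelming} if it fails with probability $O(n^{-A})$ for every $A$.

\begin{prop}\label{ga}
Let $(\ba_j,\bmu_j)$, $j\le J\le n$, be any nonrandom pairs of the same type with $\|\bmu_j\|^2\le\sqrt p\log^2n$. Assume {\rm(T)}, or {\rm(D)} for these vectors. Then, uniformly over all rectangles,
\begin{equation}\label{ga1}
\Big|\P\big\{(T(\ba_j,\bmu_j))_j\in\cR\big\}-\P\big\{(\ba_j'(\bW+\bH)\ba_j+\|\bmu_j\|^2/\sqrt p)_j\in\cR\big\}\Big|\le Cn^{-\kappa}.
\end{equation}
The total variation distance between the laws of $\bW+\bH$ and $\bW$ is at most $Cn^{-\kappa}+C\psi(n^{1/4})$ under {\rm(T)}, and at most $Cn^{-\kappa}$ under {\rm(D)}. Under {\rm(T)}, the constants depend on the error law only through an upper bound for $\psi(2)$.
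\end{prop}

\begin{proof}
For each $i\ne j$, choose a sign such that $\|\ba_i\pm\ba_j\|\ge\sqrt2$, and add the pair $(\ba_i\pm\ba_j,\bmu_i\pm\bmu_j)/\|\ba_i\pm\ba_j\|$ to the family. The \emph{enlarged family} has at most $n^2$ members. Each satisfies $\|\ba\|_\infty\le2n^{-\beta}$ and $\|\bmu\|^2\le2\sqrt p\log^2n$. Call an entry of $\bE$ \emph{large} if its modulus exceeds $B$.

\smallskip
\emph{Step 1: columns with a large entry.}
Under (D), there is no large entry with probability $1-O(n^{-\kappa})$, and we put $l_0=0$.

Under (T), we have $\E|e|^7\le C$ and $\P(|e|>B)\le Cn^{-1.992}\log^2n$. With probability $1-O(n^{-\kappa})$, there are $l_0\le n^{0.01}$ large entries, they lie in distinct columns, and none exceeds $n^{0.26}$. Also, $S_j=\sum_{i,l}a_{ji}\mu_{jl}e_{il}\one\{|e_{il}|>B\}$ satisfies
\[
\E S_j^2\le C\|\bmu_j\|^2(B^{-5}+n^2B^{-12})\le Cn^{-0.4}.
\]
Hence $\max_{j\le J}|S_j|\le n^{0.4}$ with probability $1-O(n^{-0.2})$.

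Condition on the positions and values of the large entries, and suppose that they have these properties. The other entries are i.i.d.\ with the law of $e$ given $|e|\le B$. Under either (T) or (D), this law satisfies the hypothesis of Lemma \ref{col} with $\varrho=C/n$, and its fourth moment is $3+\tau+O(n^{-\kappa})$.

Move the $l_0$ exceptional columns to the front. Call them $\bE_0$, and let $\bmu^0$ be the corresponding part of $\bmu$. For $l\le l_0$ write $\be_l=x_l\bu_{i_l}+\bff_l$, where $x_l$ is the large entry. Apply Lemma \ref{tal} to $\|\bQ\bff_l\|$ and $\|\bQ(\bff_l+\bff_{l'})\|$ and polarize. With overwhelming probability, every entry of $\bE_0'\bQ\bE_0/m-\bI$ is then $O(n^{-0.24})$. By Lemma \ref{freed}, the event that $|\ba'\bff_l|\le n^{0.26}$ throughout the enlarged family is also overwhelming. On these events,
\[
\|\bE_0'\ba\|^2+\|\bmu^0\|^2\le Cn^{0.53},\qquad \|\bE_0'\bQ_{\ba}\bE_0/m-\bI\|\le Cn^{-0.23}.
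\]
Lemma \ref{alg}, applied to the first $l_0$ columns, gives
\begin{equation}\label{init}
\|\bb_{l_0+1}-\ba\|^2=\|\bE_0'\ba+\bmu^0\|^2/m+O(n^{-0.7})\le Cn^{-0.47}.
\end{equation}

For the original $J$ pairs we need more precision. Rosenthal's inequality gives $\E|\ba_j'\bff_l|^7\le C$, so $\max_{j\le J,\,l\le l_0}|\ba_j'\bff_l|\le n^{0.15}$ with probability $1-O(n^{-0.04})$. Expanding $\sum_{l\le l_0}(x_la_{ji_l}+\mu_{jl}+\ba_j'\bff_l)^2$ and using the bound on $S_j$, we get
\begin{equation}\label{init2}
\frac m{\sqrt p}\log\|\bb_{l_0+1}\|^2=\ba_j'\bH\ba_j+\frac{\|\bmu_j^0\|^2}{\sqrt p}+O(n^{-0.08}).
\end{equation}
From now on we also condition on a value of $\bE_0$ for which \eqref{init} and \eqref{init2} hold. Both are trivial when $l_0=0$.

\smallskip
\emph{Step 2: the remaining columns.}
Call an index $l>l_0$ \emph{regular} if, throughout the enlarged family,
\begin{equation}\label{reg}
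\big|\log\|\bb_l\|^2-\log(m/m_l)\big|\le n^{-1/4},\qquad \|\bb_l-\ba\|_\infty\le n^{-\max(\beta,1/5)}.
\end{equation}
By \eqref{init}, $l_0+1$ is regular. Let $G_l$ be the event that $|y_l|\le n^{1/4-\epsilon/2}$ and $|\xi_l|\le n^{-\epsilon/2}$ throughout the enlarged family. At a regular index, $\|\bv_l\|_\infty B\le3n^{1/4-\epsilon}$. Also $B\le n^{1/2-\epsilon}$. So Lemmas \ref{freed} and \ref{tal} show that $G_l$ is conditionally overwhelming.

We stop all sums at the first index that is not regular or that follows a failure of $G_l$. Later summands are set to zero. Inserting or removing $\one_{G_l}$ in a conditional expectation of a polynomial in $\be_l$ costs a negligible amount, because the entries are bounded by $B$. We estimate three sums.

\emph{The noise.} Let $\zeta_l^0$ be the expression for $\zeta_l$ in \eqref{sum} with $\eta_l$ replaced by $0$. On $G_l$,
\[
0\le\zeta_l^0\le2n^{1/2-\epsilon},\qquad |\zeta_l^0-y_l^2+y_l^2\xi_l|\le C(y_l^2\xi_l^2+y_l^4/n).
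\]
Lemma \ref{col} and the bound $y_l^2\le n^{1/2-\epsilon}$ on $G_l$ yield
\begin{equation}\label{z0}
\E_{l-1}\zeta_l^0\one_{G_l}=1+O(n^{-1/2-\epsilon}),\qquad \E_{l-1}(\zeta_l^0\one_{G_l}-y_l^2)^2\le Cn^{-2\epsilon}.
\end{equation}
Put $\Delta_l=w_l(\zeta_l^0\one_{G_l}-\E_{l-1}\zeta_l^0\one_{G_l})$. Then $|\Delta_l|\le Cn^{-\epsilon}$ and $\E_{l-1}\Delta_l^2\le C/n$. By Lemma \ref{freed}, all partial sums of the $\Delta_l$ have modulus at most $\log n$ with overwhelming probability.

\emph{The signal.} On $G_l$, the mean value theorem gives
\[
\zeta_l-\zeta_l^0=(2y_l\eta_l+\eta_l^2)(1+r_l),\qquad |r_l|\le C(|\xi_l|+n^{-0.4}).
\]
The variables $w_ly_l\eta_l(1+r_l)\one_{G_l}$ are bounded by $Cn^{-\epsilon/2}\log n$. Their conditional variances sum to $O(\|\bmu\|^2/n)$, and their absolute conditional means sum to $O(n^{-0.4}\|\bmu\|)$. By \eqref{reg}, $w_l\eta_l^2=p^{-1/2}\mu_l^2\{1+O(n^{-1/4})\}$. Lemma \ref{freed} now shows that, with overwhelming probability, for all $l$ before stopping,
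\begin{equation}\label{sig}
\sum_{l_0<s\le l}w_s(\zeta_s-\zeta_s^0)=p^{-1/2}\sum_{l_0<s\le l}\mu_s^2+O(n^{-\kappa}).
\end{equation}

\emph{The coordinates of $\bb_l$.} The increment in \eqref{rec} has two parts. The vectors $\bR_l\be_l$ are mutually orthogonal, so the parts containing $\mu_l$ add up to a vector of norm at most $C\|\bmu\|/\sqrt n\le Cn^{-1/4}\log n$. Up to sign, the $i$th coordinate of the other part, multiplied by $\one_{G_l}$, is
\[
\frac{\|\bb_l\|\,y_l\,(\bR_l\be_l)_i}{m_l(1+\xi_l)}\one_{G_l}.
\]
It is bounded by $Cn^{-1/4-\epsilon/2}$, because $\|\bR_l\be_l\|\le C\sqrt n$ on $G_l$. Its conditional variance is $O(n^{-2})$. Since $\bR_l\bv_l=\mathbf 0$ and $\E_{l-1}|y_l(\bR_l\be_l)_i\xi_l|\le Cn^{-1/2}$, its conditional mean is $O(n^{-3/2})$. By Lemma \ref{freed}, all its partial sums have modulus at most $n^{-1/4}$ with overwhelming probability.

Together with \eqref{init}, the three estimates show that the index following a regular one satisfies
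\[
\log\|\bb_l\|^2=\log(m/m_l)+O(n^{-0.47}),\qquad \|\bb_l-\bb_{l_0+1}\|_\infty\le Cn^{-1/4}\log n .
\]
It is therefore regular too; recall that $l_0=0$ if $\beta>0$. So with overwhelming probability there is no stopping. Let $\Delta_{lj}$ denote $\Delta_l$ for the $j$th pair. From \eqref{sum}, \eqref{init2}, \eqref{z0} and \eqref{sig}, uniformly in $j\le J$,
\begin{equation}\label{lin}
T(\ba_j,\bmu_j)=\ba_j'\bH\ba_j+\|\bmu_j\|^2/\sqrt p+\sum_{l>l_0}\Delta_{lj}+O(n^{-\kappa}).
\end{equation}

\smallskip
\emph{Step 3: covariances.}
At a regular index, $\|L_l(\ba,\bmu)\|^2=(m/m_l)^{\pm1}\{1+O(n^{-1/4})\}$ throughout the enlarged family. Since $L_l$ is linear, polarization gives $\bv_{li}'\bv_{lj}=\ba_i'\ba_j+O(n^{-1/4})$, where $\bv_{lj}$ is $\bv_l$ for the $j$th pair. By \eqref{reg} we also have
\[
\sum_s(\bv_{li})_s^2(\bv_{lj})_s^2=(m_l/m)^2\sum_sa_{is}^2a_{js}^2+O(n^{-1/5}).
\]
Hence, by \eqref{z0} and Lemma \ref{col},
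\[
\E_{l-1}\Delta_{li}\Delta_{lj}=(\bG_l)_{ij}+O(n^{-1-\kappa}),\qquad
(\bG_l)_{ij}=\frac1p\Big\{2\frac{m^2}{m_l^2}(\ba_i'\ba_j)^2+\tau\sum_sa_{is}^2a_{js}^2\Big\}.
\]
The matrix $p\bG_l$ has the form \eqref{cov} with $m^2/m_l^2\ge1$ in place of $\gamma$, so it is positive semidefinite. Moreover, $p^{-1}\sum_{l>l_0}m^2/m_l^2=\gamma+O(n^{-0.9})$. Lemma \ref{mclt} therefore lets us replace the martingale in \eqref{lin} by $(\ba_j'\bW\ba_j)_j$, and Lemma \ref{naz} absorbs the remainder. Averaging over the conditioning proves \eqref{ga1}.

\smallskip
\emph{Step 4: removing $\bH$.}
Under (D), $\bH=\bO$ with probability $1-O(n^{-\kappa})$. Under (T), we use the second moment argument for sparse normal mixtures, due to Ingster \cite{In}. The $H_i$ are i.i.d., and $\P(H_1>0)\le Cn^{-0.99}$. Put $v=2\gamma+\tau$ and $\bar H_i=H_i\one\{H_i\le\frac12\sqrt{v\log n}\}$. Separating rows with one large entry from rows with several, we find
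\[
n\P(H_1\ne\bar H_1)\le np\,\P\big(e^2>\tfrac12\sqrt{vp\log n}\big)+n\{p\,\P(|e|>B)\}^2\le C\psi(n^{1/4})+Cn^{-0.9}.
\]
The chi-square divergence of $W_{11}+\bar H_1$ from $W_{11}$ equals
\[
\E\exp(\bar H_1\bar H_2/v)-1\le\P(H_1>0)^2n^{1/4}\le Cn^{-1.7}.
\]
By independence, the divergence for the whole diagonal is $O(n^{-0.7})$. The total variation bound follows.
\end{proof}

\subsection{Proofs of Theorems \ref{main}--\ref{lev}}
\begin{proof}[Proof of Theorem \ref{main}]
Consider the variables with $\sqrt p\,\delta_j>\log^2n$. By Lemma \ref{four}(b) and a normal tail bound, all the corresponding $T_j$ and $Z_j+\sqrt p\,\delta_j$ exceed $\log n$ with probability tending to one. The $T_j$ are also finite with probability tending to one, by Proposition \ref{ga} for the pair $(\ba_1,\mathbf 0)$. An allowed interval either contains $(\log n,\infty)$ or is disjoint from it, so these coordinates can be discarded. Apply Proposition \ref{ga} to the others, noting that $\|\bmu_j\|^2/\sqrt p=\sqrt p\,\delta_j$.
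\end{proof}

\begin{proof}[Proof of Theorem \ref{tau}]
Since $\sum_iQ_{ii}=m$, we have $|I_0|\ge m/2$. As $q_{ii}^4=Q_{ii}^2$, the denominator in \eqref{tauhat} is at least $\kappa n$. Let $\Gamma_{ij}$ be given by \eqref{cov} for the vectors $\bq_i,\bq_j$.

We have $\E\,\bq_i'\bH\bq_i=\E H_1\le C\sqrt n B^{-5}\le Cn^{-0.7}$. By \eqref{ga1} and Markov's inequality, the rectangle probabilities of $(D_i,D_j)$ are therefore within $Cn^{-\kappa}$ of those of $(\bq_i'\bW\bq_i,\bq_j'\bW\bq_j)$, uniformly in $i,j$. Write
\[
\phi(x)=\min(x^2,\log^2n)=\int_0^{\log n}2t\,\one\{|x|>t\}\,dt .
\]
It follows that
\[
\E\phi(D_i)=2\gamma+\tau\sum_sq_{is}^4+O(n^{-\kappa}),\qquad |\Cov\{\phi(D_i),\phi(D_j)\}|\le C|\Gamma_{ij}|+Cn^{-\kappa}.
\]
The second bound uses Gebelein's inequality: the correlation of functions of two jointly normal variables is at most, in modulus, that of the variables. Finally, $\sum_{j\in I_0}\bq_j\bq_j'\preceq(2n/m)\bQ$, which implies $\sum_{j\in I_0}|\Gamma_{ij}|\le C$. Chebyshev's inequality completes the proof.
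\end{proof}

We record an elementary fact. Let $M_n=A(n\log n)^{1/4}$ with $A>0$ fixed. Then $M_{n+1}/M_n\to1$ and $M_n^8/\log^2M_n\asymp n^2$. Hence
\begin{equation}\label{equiv}
\text{(T) holds}\iff n^2\,\P(|e|>M_n)\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{lev}]
The preceding arguments allow $k=0$, that is, $\bQ=\bI$. The matrix $\bE'\bE$ is invertible with probability tending to one \cite{BY}, and then
\[
\max_iT(\bu_i,\mathbf 0)=\frac n{\sqrt p}\log\frac{1-c_n}{1-\ell_{\max}}.
\]
Under (T), Proposition \ref{ga} compares the left side with the maximum of $n$ independent $N(0,2/(1-c_n)+\tau)$ variables. Linearizing the logarithm costs $O_p(n^{-1/2}\log n)$, and the classical limit for normal maxima applies.

Conversely, the Gumbel limit implies that the left side is at most $C\sqrt{\log n}$ with probability tending to one. Apply Lemma \ref{four}(a) with $\omega=1$, $M=M_n$ and $A$ large. It gives $\P(\|\bE\|_\infty>M_n)\to0$, and (T) follows from \eqref{equiv}.
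\end{proof}

\subsection{Proofs of Theorems \ref{boot} and \ref{fail}}
\begin{proof}[Proof of Theorem \ref{boot}]
Let $\Psi$ be the distribution function of $\max_jZ_j$, and let $\hat\Psi$ be the empirical distribution function of the $N$ simulated maxima. For bounded $t$, the laws $F_t$ satisfy $\psi(x)\le C/x$. So Proposition \ref{ga} applies conditionally on the data, with error $O(n^{-\kappa})$.

Replacing $\hat\tau$ by $\tau$ changes the covariances \eqref{cov} by $O_p(n^{-\kappa})$. This follows from Theorem \ref{tau} under (T), and from $\sum_sa_{is}^2a_{js}^2\le n^{-2\beta}$ under (D). Lemma \ref{naz} and the Dvoretzky--Kiefer--Wolfowitz inequality give
\[
\sup_t|\hat\Psi(t)-\Psi(t)|=O_p(n^{-\kappa}+N^{-1/2})=o_p\{(\log n)^{-1/2}\}.
\]

The variable $\max_jZ_j$ is a $C$-Lipschitz function of a standard normal vector. By the Gaussian isoperimetric inequality, $\Phi^{-1}\{\Psi(t+Cs)\}\ge\Phi^{-1}\{\Psi(t)\}+s$ for $s>0$, where $\Phi$ is the standard normal distribution function. Hence there is a sequence $\varepsilon_n=o\{(\log n)^{-1/2}\}$ with $\P(|\hat t_\nu-t_\nu|\le\varepsilon_n)\to1$.

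On this event, $\{\hat\bj_\nu\subset\bj_*\}$ and $\{\hat\bj_\nu=\bj_*\}$ each lie between two rectangle events with endpoints $t_\nu\pm\varepsilon_n$. Since $|t_\nu|\le C\sqrt{\log n}$, Theorem \ref{main} and Lemma \ref{naz} give both formulas. The last assertion follows from $\max_j|Z_j|=O_p(\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fail}]
Apply Proposition \ref{ga} to the bootstrap law. It shows that $\hat t_\nu\le C\sqrt{\log n}$ with probability tending to one, where $C$ does not depend on $\nu$. Suppose that $|a_{ii}|\ge\omega$ for all $i\le k$, and fix $A$ large in $M_n$. Then Lemma \ref{four}(a) gives
\[
\P(\hat\bj_\nu\ne\emptyset)\ge1-\exp\{-kp\,\P(|e|>M_n/\omega)\}-o(1).
\]
For (a), take $\omega=1$ and use $kp\asymp n^2\asymp M_n^8/\log^2M_n$ and \eqref{equiv}.

For (b), let $s\in[n^{2\beta},2n^{2\beta}]$ be a power of two. Form a block diagonal matrix from $\lceil k/s\rceil$ orthogonal Hadamard matrices of order $s$. Let $\bX$ consist of its first $k$ columns, padded with zero rows. Then $\ba_j=\bx_j$, and we may take $\omega=s^{-1/2}$. Since $r(1/4+\beta)<2$, we have $kp\,\P(|e|>M_n/\omega)\to\infty$.
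\end{proof}

\subsection{Proof of Theorem \ref{trade}}
\emph{The upper bound on the power.}
Let a rule have power $\pi$, let $d_n\to0$, and use the design $(\bI_k,\bO)'$. We construct one error law under which noise imitates signal at infinitely many sample sizes. The use of rare contamination is in the spirit of Bahadur and Savage \cite{BS}.

Put $\lambda=-\alpha^{-1}\log(1-\alpha)$, and let $U_0$ be standard normal. Given a sample size $n_t$, with corresponding dimension $p_t$, define
\[
U_t=U_{t-1}+x_t\chi_t,\qquad x_t^2=2p_td_{n_t}.
\]
Here $\chi_t\in\{0,\pm1\}$ is symmetric, independent of the earlier variables, and nonzero with probability $\lambda/(n_tp_t)$. The law of $U_{t-1}$ is a finite normal mixture, so it satisfies (T). Also $\E(x_t\chi_t)^4\le4\lambda d_{n_t}^2$. Starting from $n_0=1$, we can therefore choose $n_t>n_{t-1}$ so large that the following hold.
\begin{enumerate}
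\item[(i)] At sample size $n_t$, under the standardized law of $U_{t-1}$, we have $\P(\hat\bj=\bj_*)\ge\pi-1/t$ in every model whose true variables satisfy $\delta_j\ge d_{n_t}$.
\item[(ii)] $\{\E(x_t\chi_t)^4\}^{1/4}\le2^{-t}$.
\item[(iii)] $n_{t-1}^2\,\P(\chi_t\ne0)\le2^{-t}$.
\end{enumerate}
By (ii), $\Var U_t\le2$, and $U_t$ converges in $L^4$ to a centered variable $U$. A matrix $\bY$ of independent copies of $U$ follows \eqref{model} with $\bT=\bO$, $\bS=(\Var U)\bI$ and an error law satisfying (C3).

At $n=n_t$, by (iii), $\bY$ coincides with the corresponding matrix $\bY_t$ of copies of $U_t$ with probability at least $1-2^{-t}$. Let $\mathcal A_t$ be the event that the copies of $\chi_t$ vanish in the last $n-k$ rows but not in all rows. Then
\[
\P(\mathcal A_t)\to e^{-(1-\alpha)\lambda}-e^{-\lambda}=\nu_*(\alpha).
\]
Condition on copies of $\chi_t$ for which $\mathcal A_t$ occurs. Then $\bY_t$ follows \eqref{model} with errors distributed as $U_{t-1}$, and its coefficient matrix is formed by the first $k$ rows of the copies of $x_t\chi_t$. This model has at least one true variable, and each true variable has $\delta_j\ge x_t^2/(2p_t)=d_{n_t}$. By (i), the rule selects a nonempty set with conditional probability at least $\pi-1/t$.

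Under the fixed law of $U$, every selected variable is spurious. Hence $\operatorname{size}(\hat\bj)\ge\pi\nu_*(\alpha)$.

\smallskip
\emph{The power of $\hat\bj^{\,S}$.}
Assume (T). By Proposition \ref{ga}, both $\max_iD_i$ and $\max_{j\notin\bj_*}T_j$ are at most $C\sqrt{\log n}$ with probability tending to one. By Lemma \ref{four}(b), all true variables have $T_j\ge\kapp\log^2n$ with probability tending to one. So the first line of \eqref{safe} applies and selects $\bj_*$.

\smallskip
\emph{The size of $\hat\bj^{\,S}$.}
Assume only (C3). Theorem 2.1 of \cite{BCFH} states that $\max_{j\notin\bj_*}|\cK_j-(\gamma-1)|\to0$ almost surely. Thus the second line of \eqref{safe} makes a false selection with probability $o(1)$. For the first line, put
\[
M=n^{1/4}(\log n)^{0.4},\qquad I=\{i:Q_{ii}\ge(\log n)^{-0.1}\}.
\]
Since $\sum_i(1-Q_{ii})=k$, we have $|I|/n\ge1-\alpha-o(1)$. Outside an event of probability $o(1)$, two implications hold.
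\begin{itemize}
\item If a row in $I$ contains an entry of modulus greater than $M$, then Lemma \ref{four}(a), with $\ba^{(i)}=\bq_i$ and $\omega^2=(\log n)^{-0.1}$, gives $\max_iD_i\ge\kappa(\log n)^{0.7}$. The first line is then not used.
\item If no entry exceeds $M$ in modulus, then Lemma \ref{four}(c) gives $\max_{j\notin\bj_*}T_j\le C(\log n)^{1.8}$. The first line then selects no spurious variable.
\end{itemize}
A false selection therefore requires an entry exceeding $M$, and no such entry in the rows of $I$. With $z=\P(\|\bE\|_\infty\le M)$, independence of the rows gives
\[
\P(\hat\bj^{\,S}\not\subset\bj_*)\le z^{|I|/n}-z+o(1)\le\nu_*(\alpha)+o(1).
\]
These bounds hold along every sequence of parameters. So $\hat\bj^{\,S}$ has power one and size at most $\nu_*(\alpha)$.

For $\nu<\nu_*(\alpha)$, use $\hat\bj^{\,S}$ with probability $\nu/\nu_*(\alpha)$ and select nothing otherwise. This rule attains the upper bound. \qed

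\appendix
\section{Some useful lemmas}
\begin{lemma}[Freedman \cite{Fr}]\label{freed}
Let $\Delta_l$ be martingale differences with $|\Delta_l|\le b$ and $\sum_l\E_{l-1}\Delta_l^2\le V$. For $t>0$, the probability $\P(\max_r|\sum_{l\le r}\Delta_l|\ge t)$ is at most $2\exp\{-t^2/(2V+2bt)\}$, and also at most $2\{3V/(bt)\}^{t/b}$.
\end{lemma}

\begin{lemma}[Talagrand \cite{Ta}]\label{tal}
Let $\be$ have independent entries bounded in modulus by $b$, and let $\bR$ be an orthogonal projection. Then, with absolute constants,
\[
\P\big\{\big|\|\bR\be\|-(\E\|\bR\be\|^2)^{1/2}\big|>t\big\}\le C\exp(-\kappa t^2/b^2).
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma A.1]{CCK17} and \cite[Proposition 2.1]{CCKK}}]\label{naz}
Let $\mathbf z$ be a centered normal vector in $\mathbb R^J$, $J\le n$, whose coordinates have variance at least $\kappa$. Moving each endpoint of a rectangle $\cR$ by at most $s$ changes $\P(\mathbf z\in\cR)$ by at most $Cs\sqrt{\log n}$ (Nazarov's inequality). Changing each entry of the covariance matrix by at most $s$ changes this probability by at most $C\sqrt s\log n$.
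\end{lemma}

The last lemma uses the smoothing method of \cite{CCK13}; compare \cite{BO}. We include the proof because we have bounds on the moments of the individual coordinates, rather than on those of their maximum.

\begin{lemma}\label{mclt}
Let $J,p\le n$ and $0<\theta\le1/3$. Let $\bm\Delta_1,\dots,\bm\Delta_p$ be martingale differences in $\mathbb R^J$, and let $\bG_l$ and $\bG$ be nonrandom positive semidefinite matrices. Suppose that $\min_j\Gamma_{jj}\ge1/C$ and
\begin{gather*}
\|\bm\Delta_l\|_\infty\le Cn^{-\theta},\qquad \max_j\E_{l-1}\Delta_{lj}^2\le C/n,\\
\E\|\E_{l-1}\bm\Delta_l\bm\Delta_l'-\bG_l\|_\infty\le Cn^{-1-\theta},\qquad \Big\|\sum_l\bG_l-\bG\Big\|_\infty\le Cn^{-\theta}.
\end{gather*}
Then the rectangle probabilities of $\sum_l\bm\Delta_l$ and of $N(\mathbf 0,\bG)$ differ uniformly by $O(n^{-\theta/5})$.
\end{lemma}

\begin{proof}
By Lemma \ref{naz} we may replace $\bG$ by $\sum_l\bG_l$. Passing to $(\bm\Delta_l,-\bm\Delta_l)$, it suffices to treat sets $\{\mathbf z\le\mathbf t\}$ in dimension at most $2n$. Take a smooth function $h$ with $\one_{(-\infty,0]}\le h\le\one_{(-\infty,1]}$, and put
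\[
\lambda=n^{\theta/4},\qquad f(\mathbf z)=h\Big(\log\sum_je^{\lambda(z_j-t_j)}\Big),\qquad
\pi_j(\mathbf z)=\frac{e^{\lambda(z_j-t_j)}}{\sum_ie^{\lambda(z_i-t_i)}}.
\]
The function $f$ lies between the indicators of $\{\mathbf z\le\mathbf t-\lambda^{-1}\log(2n)\}$ and $\{\mathbf z\le\mathbf t+\lambda^{-1}\}$. The derivatives of the inner function in a direction $\bx$ are the cumulants of $\lambda x_j$ under the weights $\pi_j$. Consequently,
\[
\sum_{i,j}|\partial_i\partial_jf|\le C\lambda^2,\qquad |\partial_{\bx}^3f(\mathbf z)|\le C\lambda^3\sum_j\pi_j(\mathbf z)|x_j|^3 .
\]
We also have $\pi_j(\mathbf z+\bx)\le e^{2\lambda\|\bx\|_\infty}\pi_j(\mathbf z)$.

Let $\mathbf z_l\sim N(\mathbf 0,\bG_l)$ be independent of each other and of the martingale. Put $\mathbf s_l=\sum_{r<l}\bm\Delta_r+\sum_{r>l}\mathbf z_r$. Expand $f(\mathbf s_l+\bm\Delta_l)$ and $f(\mathbf s_l+\mathbf z_l)$ about $\mathbf s_l$, and take expectations given the past and $(\mathbf z_r)_{r>l}$.

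The linear terms vanish. The quadratic terms differ by $O(\lambda^2n^{-1-\theta})$ in expectation. Since $\lambda\|\bm\Delta_l\|_\infty\le C$, the first remainder is at most
\[
C\lambda^3\sum_j\pi_j(\mathbf s_l)\,\E_{l-1}|\Delta_{lj}|^3\le C\lambda^3n^{-1-\theta}.
\]
The second is at most $C\lambda^3\E\|\mathbf z_l\|_\infty^3\le C\lambda^3\{(\log n)/n\}^{3/2}$. Summing over $l$ gives
\[
\Big|\E f\Big(\sum_l\bm\Delta_l\Big)-\E f\Big(\sum_l\mathbf z_l\Big)\Big|\le Cn^{-\theta/4}.
\]
By Lemma \ref{naz}, removing the smoothing costs at most $C\lambda^{-1}(\log n)^{3/2}$.
\end{proof}

\end{document}
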